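# DRIFT-INDEPENDENT SMOOTHNESS OF MEAN FUNCTIONALS FOR CONTROL SYSTEMS WITH A RANDOM INITIAL STATE AND WHITE-NOISE INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control-affine system on the $n$-torus, $n\ge2$, receives white noise of any positive intensity through smooth divergence-free control fields that satisfy a two-point rank condition. A cost in $L_1([0,T];L_2)$ is averaged over an initial density in $L_q$, $2\le q\le\infty$, but not over the noise. We prove that the terms of degree at least $d$ in the Wiener expansion of this functional have norm $O((d^{-1}\log d)^{s/2})$, where $s=n(1/2-1/q)$. The exponent is sharp. The drift may be any nonrandom square-integrable field whose divergence is bounded below by an integrable function of time, and it enters the estimate only through that bound. In particular, for $n\ge3$, bounded densities and divergence-free drifts, the gradient with respect to the control is bounded in mean square, with a constant independent of the drift and the horizon.

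**Introduction.** Let $\mathbb T=(\mathbf R/2\pi\mathbf Z)^n$, $n\ge2$. The subject of this article is the system

$$dy=g(y,t)\,dt+\sum_{i=1}^m f_i(y)u_i(t)\,dt+\sigma\sum_{i=1}^m f_i(y)\circ dw_i(t),\qquad y(0)=a. \tag{0.1}$$

The drift $g$ and the control $u$ are nonrandom, the fields $f_i$ are smooth and divergence-free, $\sigma>0$, and $w$ is a Wiener process. The initial state $a$ is independent of $w$ and has density $\rho$. Let $p(x,t)$ be the conditional density of $y(t)$ given $w$, and put

$$\Phi[u]=\int_0^T dt\int_{\mathbb T}\varphi(x,t)\,p(x,t)\,dx. \tag{0.2}$$

Only the initial state is averaged out. Thus $\Phi[u]$ is a random variable: the mean cost of the open-loop input $u+\sigma\dot w$.

Dokuchaev [1] proved two results on such functionals for ordinary differential equations in $\mathbf R^n$. First, the functional is well defined for every $\varphi\in L_1([0,T];L_2)$, and obeys an estimate in which the right side of the equation appears only through its divergence. Second, it is differentiable along variations of the control, which gives a maximum principle. The second result needs more: a density in $W_2^1$, and a right side with two bounded derivatives. The derivative is estimated through the $W_2^1$-norm of $p(t)$, which can grow exponentially even in an incompressible flow.

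We ask whether the derivatives too can be estimated through the divergence alone. At an individual control they cannot: for $\dot y=u$, $\rho=1+\cos Nx_1$, $\varphi=\cos Nx_1$, the gradient is of order $N$. We show that they can in mean square over white-noise inputs, under the following condition on the control fields. For some $c_0>0$,

$$\sum_{i=1}^m\big(f_i(x)\cdot\xi+f_i(x')\cdot\xi'\big)^2\ge c_0|x-x'|^2|\xi|^2\qquad(x,x'\in\mathbb T;\ \xi,\xi'\in\mathbf R^n), \tag{0.3}$$

where $|x-x'|$ is the distance on $\mathbb T$. In words, the control can move two points independently. An explicit family of such fields is given in Part 1.

Let $\operatorname{div}g\ge-\ell(t)$ with $\ell\ge0$ integrable, and put $c(t)=\exp\int_0^t\ell$. Let $\Pi_d$ be the projection onto the Wiener chaoses of degree at least $d$. Our main estimate, for $d\ge2$ and $2\le q\le\infty$, is

$$\big(E|\Pi_d\Phi[u]|^2\big)^{1/2}\le C\Big(\frac{\log d}{d}\Big)^{s/2}\|\rho\|_q\int_0^Tc(t)\|\varphi(t)\|_2\,dt,\qquad s=n\Big(\frac12-\frac1q\Big). \tag{0.4}$$

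The constant $C$ does not depend on $g$, $u$, $T$ or $\sigma$, and the exponent $s$ cannot be increased.

It follows that $\Phi$ has $k$ derivatives with respect to the control, in mean square, for every integer $k<s$. In particular, for $n\ge3$ and $q>2n/(n-2)$,

$$\Big(E\int_0^T|\nabla_u\Phi(t)|^2dt\Big)^{1/2}\le\frac C\sigma\|\rho\|_q\int_0^Tc(t)\|\varphi(t)\|_2\,dt. \tag{0.5}$$

The cost class here is that of [1]. The hypothesis $\rho\in W_2^1$ is replaced by any summability above its Sobolev exponent, and the drift need only be square-integrable. For a divergence-free drift $c\equiv1$, however large, rough or chaotic the drift is.

The closest earlier work known to us is of three kinds.

- Noise preserves smoothness of the initial data in the transport equation for Hölder, bounded measurable and critically integrable drifts [2–4]. The constants depend on the drift and on $T$, and general square-integrable drifts are not covered.
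- Wiener expansions have been used to construct solutions for rough coefficients and to prove their uniqueness [5–7]. We know of no earlier rate of convergence for these expansions that is uniform in the drift and the horizon.
- Differentiability of long-time averages is known for smooth hyperbolic and some partially hyperbolic systems, deterministic or random [8, 9]. See [10] for the difficulties without hyperbolicity. Two-point nondegeneracy conditions like (0.3) come from the ergodic theory of smooth stochastic flows [11, 12].

Our method is to follow the spectrum of the covariance operator of $p(t)$, which an incompressible drift does not change. We run Moser's iteration [14] on this spectrum, with the degree of the chaos in the role of time. The indifference of energy estimates to an incompressible drift is familiar from Nash's method [13]. Related inequalities for density operators occur in [15, 16].

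Lebesgue measure on $\mathbb T$ is normalized to have mass one. We write $\|\cdot\|_q$ for its norms and $(\cdot,\cdot)$ for its scalar product, and $\|F\|_\Omega=(EF^2)^{1/2}$. Constants $C$ depend only on $n$, the fields $f_i$, and the exponents $q$ and $k$ where these occur.

## 1. Estimates of the Wiener Expansion

In this part (0.3) holds, $u=0$, and $g$ is infinitely differentiable. We allow $\rho$ to change sign. Put $X_i=f_i\cdot\nabla$ and $\kappa=2/n$. The operators $X_i$ are skew-symmetric. Taking $\xi'=0$ and $x'$ far from $x$ in (0.3), we see that $\sum X_i^2$ is uniformly elliptic.

**Example.** Let $k$ run over the $n$ coordinate vectors and their sum. Take the $n$ constant coordinate fields, together with the fields $v\cos(k\cdot x)$ and $v\sin(k\cdot x)$, where $v$ runs over an orthonormal basis of $k^\perp$. If $\pi_k$ is the projection onto $k^\perp$, the left side of (0.3) is

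$$|\xi+\xi'|^2+\sum_k|e^{ik\cdot x}\pi_k\xi+e^{ik\cdot x'}\pi_k\xi'|^2\ge C^{-1}\sum_k|e^{ik\cdot(x-x')}-1|^2|\pi_k\xi|^2.$$

No two of the vectors $k$ are parallel, so $|\pi_k\xi|\ge C^{-1}|\xi|$ for all but at most one of them. Any $n$ of them form a basis of $\mathbf Z^n$. Hence (0.3) holds.

We use the following standard facts [17]. Equation (0.1) generates a flow $Y_{t',t}$ of smooth diffeomorphisms. The derivatives of the flow and of its inverse have moments of all orders. The density is given by

$$p(Y_{0,t}x,t)=\rho(x)\exp\Big(-\int_0^t\operatorname{div}g(Y_{0,t'}x,t')\,dt'\Big),\qquad\text{so that}\quad\|p(t)\|_q\le c(t)\|\rho\|_q. \tag{1.1}$$

For smooth $\rho$, every Sobolev norm of $p(t)$ has a second moment bounded on $[0,T]$, and

$$dp=\Big(-\operatorname{div}(gp)+\frac{\sigma^2}2\sum_iX_i^2p\Big)dt-\sigma\sum_iX_ip\,dw_i. \tag{1.2}$$

Let $\mathcal P$ be the class of nonnegative self-adjoint operators $R$ on $L_2$ with a smooth real kernel satisfying $R(x,x)\le1$. For $R\in\mathcal P$ choose a complete orthonormal system of eigenfunctions $e_j$, with eigenvalues $\lambda_j$. The function $e_j$ is smooth when $\lambda_j>0$, and Mercer's theorem gives

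$$\sum_j\lambda_je_j(x)^2\le1,\qquad0\le\lambda_j\le1. \tag{1.3}$$

For $\lambda_j>0$ put

$$\gamma_{jk}=\gamma_{kj}=\sum_i(X_ie_j,e_k)^2,\qquad\tau_j=\sum_k\gamma_{jk}=\sum_i\|X_ie_j\|_2^2.$$

This is consistent by skew-symmetry. If $\lambda_j=\lambda_k=0$, put $\gamma_{jk}=0$. Define

$$\mathcal T_b(R)=\sum_{\lambda_j>0}\lambda_j^b\tau_j,\qquad\mathcal D_b(R)=\frac12\sum_{j,k}(\lambda_j^{b-1}-\lambda_k^{b-1})(\lambda_j-\lambda_k)\gamma_{jk}.$$

These sums converge absolutely for $b>1$, because $\mathcal T_1(R)=\sum_i\operatorname{tr}X_iRX_i^*<\infty$.

**LEMMA 1.1.** There is a constant $C_1\ge1$, depending only on $n$ and the $f_i$, such that

$$\mathcal T_{b+\kappa}(R)\le C_1b\,\mathcal D_b(R)\qquad(R\in\mathcal P,\ b\ge4/3).$$

Let $J_j$ be the projection onto the $j$th Wiener chaos, so that $\Pi_d=\sum_{j\ge d}J_j$. Suppose that $\rho$ is smooth and $|\rho|\le1$, and put $p_j(t)=c(t)^{-1}J_jp(t)$. For a bounded sequence $\eta=(\eta_0,\eta_1,\dots)$, let $R_\eta(t)$ be the operator with kernel

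$$\sum_{j\ge0}\eta_j\,E\,p_j(x,t)p_j(x',t).$$

If $0\le\eta_j\le1$, the diagonal of this kernel is at most $c(t)^{-2}Ep(x,t)^2\le1$, so $R_\eta(t)\in\mathcal P$. For such $\eta$ put

$$Z_b(\eta)=\sigma^2\int_0^T\mathcal T_b(R_\eta(t))\,dt.$$

This is finite for $b\ge1$. We write $\mathbf 1$ for the sequence of ones.

**LEMMA 1.2.** Let $\rho$ be smooth, $|\rho|\le1$, and $b\ge4/3$. Then

$$Z_{b+\kappa}(\mathbf 1)\le C_1. \tag{1.4}$$

Suppose further that $\eta$ and $\zeta$ take values in $[0,1]$, that $\eta_0=0$, and that $\eta_{j+1}-\eta_j\le\zeta_j/L$ for all $j$, where $L>0$. Then

$$\operatorname{tr}R_\eta(T)^b+Z_{b+\kappa}(\eta)\le\Big(\frac{C_1b}L\Big)^rZ_r(\zeta),\qquad r=\frac{b+\kappa}{1+\kappa}. \tag{1.5}$$

**THEOREM 1.1.** Let (0.3) hold, and let $g$ be smooth with $\operatorname{div}g\ge-\ell(t)$. Let $2\le q\le\infty$ and $s=n(1/2-1/q)$. For all $T>0$, $\sigma>0$, $\rho\in L_q$, $\psi\in L_2$ and integers $d\ge2$,

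$$\|\Pi_d(p(T),\psi)\|_\Omega\le C\,c(T)\Big(\frac{\log d}d\Big)^{s/2}\|\rho\|_q\|\psi\|_2. \tag{1.6}$$

**THEOREM 1.2.** Let (0.3) hold, let $g=0$ and $\sigma>0$, and let $q,s$ be as in Theorem 1.1. For every integer $d\ge2$ there are $T>0$, a smooth probability density $\rho$ and a smooth $\psi\ne0$ such that

$$\|\Pi_d(p(T),\psi)\|_\Omega\ge C^{-1}d^{-s/2}\|\rho\|_q\|\psi\|_2.$$

Minkowski's inequality turns (1.6) into (0.4). Conversely, (0.4) gives (1.6) when $\varphi$ concentrates at $t=T$. Thus Theorem 1.2 shows that the exponent is sharp in both.

*Proof of Lemma 1.1.* Fix $\lambda\in(0,1)$, and let $\mathcal H_\lambda$ be the span of those $e_j$ for which $\lambda_j>\lambda$. By (1.3), every $\psi\in\mathcal H_\lambda$ satisfies $\psi(x)^2\le\lambda^{-1}\|\psi\|_2^2$. A ball of measure at most $\lambda/2$ therefore carries at most half of $\|\psi\|_2^2$. Balls of radius $C^{-1}\lambda^{1/n}$ are this small, so

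$$\lambda^\kappa\|\psi\|_2^2\le C\int|x-x'|^2\psi(x')^2dx'\qquad(x\in\mathbb T,\ \psi\in\mathcal H_\lambda). \tag{1.7}$$

Let $h$ be a function vanishing on $[0,\lambda]$, and put

$$H(x,x')=\sum_jh(\lambda_j)e_j(x)e_j(x').$$

This is a finite sum of smooth functions. For fixed $x$, the components of $\nabla_xH(x,\cdot)$ belong to $\mathcal H_\lambda$. Apply (1.7) to them, and then (0.3) with $\xi=\nabla_xH$ and $\xi'=\nabla_{x'}H$. We obtain

$$\lambda^\kappa\iint|\nabla_xH|^2\le C\sum_i\iint\big(f_i(x)\cdot\nabla_xH+f_i(x')\cdot\nabla_{x'}H\big)^2.$$

The integral on the left equals $\sum_jh(\lambda_j)^2\|\nabla e_j\|_2^2$. The function squared on the right is the kernel of the commutator $[X_i,h(R)]$, whose matrix entries are $(h(\lambda_j)-h(\lambda_k))(X_ie_j,e_k)$. By Parseval's identity,

$$\lambda^\kappa\sum_{\lambda_j>\lambda}h(\lambda_j)^2\tau_j\le C\sum_{j,k}\big(h(\lambda_j)-h(\lambda_k)\big)^2\gamma_{jk}. \tag{1.8}$$

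For $l=1,2,\dots$ we use (1.8) with $\lambda=2^{-l-1}$ and

$$h_l(z)=\big(\min(z,2^{1-l})^{b/2}-2^{-(l+1)b/2}\big)_+.$$

On $(2^{-l},2^{1-l}]$ we have $h_l(z)\ge(1-2^{-b/2})z^{b/2}\ge z^{b/2}/3$. The open intervals on which the $h_l$ increase cover each point at most twice, so

$$\sum_l\big(h_l(z)-h_l(z')\big)^2\le4\big(z^{b/2}-z'^{\,b/2}\big)^2.$$

Summing (1.8) over $l$ gives

$$\mathcal T_{b+\kappa}(R)\le C\sum_{j,k}(\lambda_j^{b/2}-\lambda_k^{b/2})^2\gamma_{jk},$$

with $C$ independent of $b$. It remains to use the Stroock–Varopoulos inequality

$$(z^{b/2}-z'^{\,b/2})^2\le\frac{b^2}{4(b-1)}(z^{b-1}-z'^{\,b-1})(z-z'),$$

which is the Cauchy–Schwarz inequality for $\int_{z'}^zt^{b/2-1}dt$. Its coefficient is at most $b$ when $b\ge4/3$. ∎

*Proof of Lemma 1.2.* Put

$$A\psi=-\operatorname{div}(g\psi)-\ell\psi+\frac{\sigma^2}2\sum_iX_i^2\psi.$$

The coefficients are nonrandom, and an Itô integral raises the degree of a chaos by one. Hence (1.2) gives

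$$dp_j=Ap_j\,dt-\sigma\sum_iX_ip_{j-1}\,dw_i,$$

where $p_{-1}=0$, $p_0(0)=\rho$, and $p_j(0)=0$ for $j\ge1$. Write $R=R_\eta$ and $\eta'_j=\eta_{j+1}-\eta_j$. Itô's formula yields

$$\dot R=AR+RA^*+\sigma^2\sum_iX_iRX_i^*+\sigma^2\sum_iX_iR_{\eta'}X_i^*. \tag{1.9}$$

All the series converge in every Sobolev space on $\mathbb T\times\mathbb T$, because $\sum_jE\|p_j\|^2\le E\|p\|^2$ for every Hilbert Sobolev norm. In particular, $R(t)$ is absolutely continuous in the trace norm.

For nonnegative trace-class operators $R$ and $S$ we have Klein's inequality

$$b\operatorname{tr}R^{b-1}(S-R)\le\operatorname{tr}S^b-\operatorname{tr}R^b\le b\operatorname{tr}S^{b-1}(S-R).$$

It follows from the convexity of $z^b$ on expanding in the two eigenbases. Since $R\mapsto R^{b-1}$ is continuous in the operator norm, $\operatorname{tr}R(t)^b$ is absolutely continuous, and for almost all $t$

$$\frac1b\frac d{dt}\operatorname{tr}R^b=\sum_{\lambda_j>0}\lambda_j^{b-1}(\dot Re_j,e_j).$$

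Integration by parts gives

$$2(Ae_j,e_j)=-\int(\operatorname{div}g+2\ell)e_j^2\,dx-\sigma^2\tau_j\le-\sigma^2\tau_j.$$

Apart from (1.1), this is the only place where the drift enters. The first three terms of (1.9) therefore contribute at most $-\sigma^2\sum_k(\lambda_j-\lambda_k)\gamma_{jk}$ to $(\dot Re_j,e_j)$. Summing over $j$ and symmetrizing, we find

$$\frac1b\frac d{dt}\operatorname{tr}R^b+\sigma^2\mathcal D_b(R)\le\sigma^2\sum_i\sum_{\lambda_j>0}\lambda_j^{b-1}(R_{\eta'}X_ie_j,X_ie_j). \tag{1.10}$$

For $\eta=\mathbf 1$ the right side vanishes and $\operatorname{tr}R(0)^b\le1$. Integration in time and Lemma 1.1 give (1.4).

Under the hypotheses of (1.5) we have $R(0)=0$ and $R_{\eta'}\le L^{-1}R_\zeta$. Let $\mu_k$ be the positive eigenvalues of $R_\zeta$, with eigenfunctions $\tilde e_k$ and corresponding numbers $\tilde\tau_k$. Put $\beta_{jk}=\sum_i(X_ie_j,\tilde e_k)^2$. Bessel's inequality and skew-symmetry give

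$$\sum_k\beta_{jk}\le\tau_j,\qquad\sum_j\beta_{jk}\le\tilde\tau_k.$$

The exponent conjugate to $r$ is $(b+\kappa)/(b-1)$. By Hölder's inequality with the weights $\beta_{jk}$, the right side of (1.10) is at most

$$\frac{\sigma^2}L\sum_{j,k}\lambda_j^{b-1}\mu_k\beta_{jk}\le\frac{\sigma^2}L\mathcal T_{b+\kappa}(R)^{1-1/r}\,\mathcal T_r(R_\zeta)^{1/r}.$$

Integrate in time, apply Hölder's inequality again, and use Lemma 1.1. The left side $W$ of (1.5) then satisfies

$$W\le C_1bL^{-1}W^{1-1/r}Z_r(\zeta)^{1/r}.$$

Since $W$ is finite, (1.5) follows. ∎

*Proof of Theorem 1.1.* First let $q=\infty$. By mollification and (1.1), we may assume that $\rho$ is smooth and $|\rho|\le1$. The left side of (1.6) is nonincreasing in $d$ and is at most $c(T)\|\psi\|_2$. It therefore suffices to treat large $d$ that are powers of two.

Put

$$r_k=(2+\kappa)(1+\kappa)^k,\qquad b_k=r_k-\kappa,$$

so that $b_0=2$. Let $N$ be the least index with $b_N\ge\log d$. Then $b_N\le C\log d$ and $N=O(\log\log d)$. For large $d$, the numbers

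$$L_k=2^{k-N-1}d,\qquad1\le k\le N,$$

are positive integers with sum less than $d$. Put $a_k=L_1+\dots+L_k$ and $a_0=0$, and define

$$\eta^0=\mathbf 1,\qquad\eta^k_j=\min\{1,(j-a_{k-1})_+/L_k\}.$$

For $k\ge1$ we have $\eta_0^k=0$ and $\eta^k_{j+1}-\eta^k_j\le\eta_j^{k-1}/L_k$. Also $\eta^N_j=1$ for $j\ge d$.

Apply (1.5) with $b=b_k$, for which $r=r_{k-1}$:

$$\operatorname{tr}R_{\eta^k}(T)^{b_k}+Z_{r_k}(\eta^k)\le\Big(\frac{C_1b_N2^{N-k+1}}d\Big)^{r_{k-1}}Z_{r_{k-1}}(\eta^{k-1}).$$

By (1.4), $Z_{r_0}(\eta^0)\le C_1$. Moreover,

$$\sum_{k=1}^Nr_{k-1}=\frac{b_N-2}\kappa,\qquad\sum_{k=1}^N(N-k+1)r_{k-1}\le r_N\sum_{l\ge1}l(1+\kappa)^{-l}\le Cb_N.$$

Combining the $N$ inequalities, we bound the operator norm:

$$\|R_{\eta^N}(T)\|\le\big(\operatorname{tr}R_{\eta^N}(T)^{b_N}\big)^{1/b_N}\le C\Big(\frac{C_1b_N}d\Big)^{(1-2/b_N)/\kappa}\le C\Big(\frac{\log d}d\Big)^{n/2}.$$

The last step uses $d^{1/b_N}\le e$. Finally,

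$$\|\Pi_d(p(T),\psi)\|_\Omega^2=c(T)^2\sum_{j\ge d}E(p_j(T),\psi)^2\le c(T)^2(R_{\eta^N}(T)\psi,\psi).$$

This proves (1.6) for $q=\infty$.

For $q=2$ we have $s=0$, and (1.6) follows from (1.1). For intermediate $q$, apply the Riesz–Thorin theorem to the linear map $\rho\mapsto\Pi_d(p(T),\psi)$. ∎

*Proof of Theorem 1.2.* Let $v(x)\in\mathbf R^m$ consist of the first components of $f_1(x),\dots,f_m(x)$. By ellipticity, $v(0)\ne0$. Put $\theta=\sqrt{2d}/|v(0)|$. Let $\chi\ge0$ be a fixed smooth bump function, rescaled to be supported in the ball of radius $\varepsilon d^{-1/2}$ about $0$. For an integer $N$, take

$$\rho=\chi\,(1+\cos Nx_1),\qquad\psi=\chi\cos Nx_1,\qquad T=\Big(\frac\theta{\sigma N}\Big)^2.$$

The normalization of $\rho$ does not affect the assertion.

The vector $G=w(T)/\sqrt T$ is standard Gaussian. As $N\to\infty$ with $d$ fixed,

$$Y_{0,T}x=x+\frac\theta N\sum_if_i(x)G_i+O(N^{-2})$$

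in mean square, uniformly in $x$. We have $(p(T),\psi)=\int\rho(x)\psi(Y_{0,T}x)\,dx$. By the Riemann–Lebesgue lemma, the difference between this quantity and

$$F=\frac12\int\chi(x)^2\cos\big(\theta v(x)\cdot G\big)\,dx$$

tends to zero in mean square. The norm $\|\Pi_dF\|_\Omega$ does not depend on $N$.

For even $j$, the squared norm of $J_j\cos(\theta v(0)\cdot G)$ is $e^{-2d}(2d)^j/j!$. The sum of these numbers over even $j\ge d$ is positive and tends to $1/2$ as $d\to\infty$. It is therefore at least $c_1^2$ for an absolute constant $c_1>0$. On the support of $\chi$ we have $\theta|v(x)-v(0)|\le C\varepsilon$. Hence

$$\|\Pi_dF\|_\Omega\ge\tfrac12(c_1-C\varepsilon)\|\chi\|_2^2.$$

Fix a small $\varepsilon$, independent of $d$, and then take $N$ large. Since $\|\rho\|_q\|\psi\|_2\le2\|\chi\|_q\|\chi\|_2$ and $\|\chi\|_2/\|\chi\|_q\ge C^{-1}d^{-s/2}$, the theorem follows. ∎

Some condition on the fields is necessary. If all the $f_i$ are constant and $v\ne0$, the same computation with $\chi\equiv1$ shows that there is no uniform decay in $d$. In particular, Theorem 1.1 is false for additive noise when $q>2$.

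## 2. The Nonsmooth Control System

We return to (0.1), (0.2), with controls in $\mathcal U=L_2([0,T];\mathbf R^m)$, under the following conditions.

**I.** The fields $f_i$ are smooth and divergence-free and satisfy (0.3), and $\sigma>0$.

**II.** The drift $g\in L_2(\mathbb T\times[0,T];\mathbf R^n)$ is nonrandom. It satisfies $\operatorname{div}g\ge-\ell(t)$ in the sense of distributions, with $0\le\ell\in L_1(0,T)$.

**III.** $\rho\in L_q$ for some $2\le q\le\infty$, and $\varphi\in L_1([0,T];L_2)$.

The field $g+\sum u_if_i$ satisfies II with the same $\ell$, so it suffices to define $p$ for $u=0$. For such drifts we work with the density equation rather than with trajectories.

For bounded $\rho$, a *solution* is a bounded function $p(x,t,\omega)$, progressively measurable with respect to the filtration of $w$, such that for every $t$ and every smooth $\psi$, almost surely,

$$(p(t),\psi)=(\rho,\psi)+\int_0^t\Big(p,\,g\cdot\nabla\psi+\frac{\sigma^2}2\sum_iX_i^2\psi\Big)dt'+\sigma\sum_i\int_0^t(p,X_i\psi)\,dw_i. \tag{2.1}$$

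The next lemma is of a known type (compare [5, 7]). We include the proof for completeness.

**LEMMA 2.1.** Let I and II hold and let $\rho\in L_\infty$. Then (2.1) has exactly one solution. If $p_\varepsilon$ corresponds to the mollification $g_\varepsilon$ of $g$ in $(x,t)$, then $p_\varepsilon(t)\to p(t)$ weakly in $L_2(\Omega\times\mathbb T)$ for each $t$.

It follows from (1.1) that $E\|p(t)\|_2^2\le c(t)^2\|\rho\|_2^2$. For unbounded $\rho\in L_2$ we define $p$ by continuity. Put

$$\mathcal N=\|\rho\|_q\int_0^Tc(t)\|\varphi(t)\|_2\,dt.$$

**THEOREM 2.1.** Under conditions I–III, the estimate (0.4) holds for every $u\in\mathcal U$.

If $k$ is a positive integer and $k<n(1/2-1/q)$, then $u\mapsto\Phi[u]$ is $k$ times continuously Fréchet differentiable from $\mathcal U$ to $L_2(\Omega)$. Its derivative of order $j\le k$ is given by a random kernel $H_j[u]$, and

$$E\int_{[0,T]^j}|H_j[u](t_1,\dots,t_j)|^2\,dt_1\cdots dt_j\le C\sigma^{-2j}\mathcal N^2. \tag{2.2}$$

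The constant does not depend on $g$, $u$, $T$ or $\sigma$.

For smooth data, the components of $H_1$ are $(p(t),X_iv(t))$, where $v(x,t)=\int_t^T\varphi(Y_{t,t'}x,t')\,dt'$; see (2.6) below. Up to sign, these are the coefficients of $u_i$ in the maximum condition of [1]. Thus (2.2) bounds those coefficients in mean square without using any derivative of $p$ or $v$.

The theorem also bounds the effect of an error that acts on the input over the whole horizon. This is a uniform version of noise stability in the sense of [18].

**COROLLARY 2.1.** Let I–III hold with $n\ge3$ and $q>2n/(n-2)$. Let $w^\varepsilon=\sqrt{1-\varepsilon^2}\,w+\varepsilon\tilde w$, where $\tilde w$ is an independent Wiener process and $0\le\varepsilon\le1$. Then

$$\|\Phi[u](w^\varepsilon)-\Phi[u](w)\|_\Omega\le C\varepsilon\mathcal N.$$

The last result concerns variations of the right side that need not be combinations of the $f_i$.

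**THEOREM 2.2.** Let I hold and $n\ge3$. Let $g$ and $g'$ be nonrandom, square-integrable and divergence-free. Let $\rho\in L_\infty$ and $\varphi\in L_1([0,T];L_\infty)$. Then the corresponding functionals satisfy

$$\|\Phi_g-\Phi_{g'}\|_\Omega\le\frac C\sigma\|\rho\|_\infty\int_0^T\|\varphi(t)\|_\infty dt\;\Big(\int_0^T\|g(t)-g'(t)\|_\infty^2dt\Big)^{1/2}, \tag{2.3}$$

with $C$ independent of $g$, $g'$, $T$ and $\sigma$.

This applies, for example, to nonlinear control systems with drift $f(x,u(t),t)$, where $f$ is bounded, measurable and divergence-free in $x$.

*Proof of Lemma 2.1.* Extend $g$ and $\ell$ by zero outside $[0,T]$ before mollifying. Then $\operatorname{div}g_\varepsilon\ge-\ell_\varepsilon$, and the corresponding functions $c_\varepsilon$ converge uniformly to $c$.

By (1.1), the $p_\varepsilon$ are uniformly bounded. A subsequence therefore converges weakly-$*$ to a progressively measurable $p$. Since $g_\varepsilon\to g$ in $L_2$, the right side of (2.1) converges weakly in $L_2(\Omega)$ for each $t$ and $\psi$. Hence $p_\varepsilon(t)$ converges weakly for each $t$, and the limits form a version of $p$ that solves (2.1). Convergence of the whole family will follow from uniqueness.

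Let $p$ be a solution with $\rho=0$. For a bounded nonrandom $h$, put

$$z(t)=E\Big[p(t)\exp\Big(\int_0^th\cdot dw-\frac12\int_0^t|h|^2dt'\Big)\Big].$$

By Itô's formula, $z$ is a bounded weak solution of

$$\partial_tz-\frac{\sigma^2}2\sum_iX_i^2z=-\operatorname{div}(\tilde gz),\qquad z(0)=0,\qquad\tilde g=g+\sigma\sum_ih_if_i.$$

The operator on the left is uniformly parabolic with smooth coefficients, and the right side belongs to $L_2([0,T];W_2^{-1})$. Hence $z\in L_2([0,T];W_2^1)$, and the energy identity gives

$$\frac d{dt}\|z\|_2^2\le\int\tilde g\cdot\nabla(z^2)\,dx\le\ell\|z\|_2^2.$$

The last step is justified because $z^2$ is nonnegative and belongs to $W_2^1$ for almost all $t$. Thus $z=0$. The exponentials span a dense set of square-integrable functionals of $w|_{[0,t]}$, so $p=0$. ∎

*Proof of Theorem 2.1.* By Lemma 2.1 and weak lower semicontinuity, (1.6) holds under condition II for bounded $\rho$. Truncation extends it to $\rho\in L_q$. Apply it to the drift $g+\sum u_if_i$ at each time $t$, and use Minkowski's inequality. This gives (0.4).

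Let $D$ be the Malliavin derivative. Recall from [19] that $F$ belongs to the Sobolev space $\mathbb D^{k,2}$ exactly when $\sum_ll^k\|J_lF\|_\Omega^2<\infty$, and that

$$E\|D^jF\|^2=\sum_ll(l-1)\cdots(l-j+1)\|J_lF\|_\Omega^2.$$

Since $k<s$, summing (0.4) over dyadic blocks gives

$$\sup_u\sum_ll^k\|J_l\Phi[u]\|_\Omega^2\le C\mathcal N^2,\qquad\lim_{d\to\infty}\sup_u\sum_{l\ge d}l^k\|J_l\Phi[u]\|_\Omega^2=0. \tag{2.4}$$

For the term $l=1$ we used $\|\Phi[u]\|_\Omega\le\mathcal N$. Therefore $H_j[u]=\sigma^{-j}D^j\Phi[u]$ satisfies (2.2).

It remains to identify these kernels with the derivatives in $u$. Uniqueness in Lemma 2.1 implies

$$\Phi[u](w)=\Phi[0]\Big(w+\sigma^{-1}\int_0^\cdot u\,dt\Big).$$

Put $H_0=\Phi$. For $1\le j\le k$ and $h\in\mathcal U$ we have

$$H_{j-1}[u+h]-H_{j-1}[u]=\int_0^1\langle H_j[u+\theta h],h\rangle\,d\theta, \tag{2.5}$$

where one variable of the kernel is paired with $h$. Indeed, for shifts of a smooth cylindrical functional this is the chain rule. Such functionals are dense in $\mathbb D^{k,2}$. By the Cameron–Martin formula, the shifts are bounded from $L_2(\Omega)$ to $L_{3/2}(\Omega)$, uniformly on bounded subsets of $\mathcal U$. Hence the identity passes to the limit.

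By (2.2) and (2.5), the map $u\mapsto\Phi[u]$ is Lipschitz into $L_2(\Omega)$. The operator $D^j$ is bounded on each finite sum of chaoses, and the tails are uniformly small by (2.4). Hence $H_j[u]$ is continuous in $u$ in mean square for every $j\le k$. Together with (2.5), this proves the asserted differentiability. ∎

*Proof of Corollary 2.1.* By Mehler's formula [19], the squared left side equals

$$2\sum_l\big(1-(1-\varepsilon^2)^{l/2}\big)\|J_l\Phi[u]\|_\Omega^2\le2\varepsilon^2\sum_ll\,\|J_l\Phi[u]\|_\Omega^2.$$

Now apply (2.4) with $k=1$. ∎

*Proof of Theorem 2.2.* By Minkowski's inequality, it suffices to treat the terminal functional $(p(T),\psi)$ with $|\rho|,|\psi|\le1$. Mollification does not increase the norms on the right side of (2.3). By Lemma 2.1 and (1.1), we may therefore assume that all the data are smooth.

Let $Y$ and $Y'$ be the two flows, and let $p$ and $p'$ be the two densities. Put $h=g-g'$ and $v(x,t)=\psi(Y'_{t,T}x)$. By the Itô–Wentzell formula [17], the path $z(t)=(Y'_{0,t})^{-1}Y_{0,t}x$ is differentiable, and

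$$\nabla Y'_{0,t}(z(t))\,\dot z(t)=h(Y_{0,t}x,t).$$

Differentiate $\psi(Y'_{0,T}z(t))$ in $t$ and integrate against $\rho(x)\,dx\,dt$. This gives

$$(p(T),\psi)-(p'(T),\psi)=\int_0^T(p(t),h(t)\cdot\nabla v(t))\,dt, \tag{2.6}$$

which is the analogue of the increment formula in [1].

Let $P(t),V(t)\in\mathcal P$ have the kernels $E\,p(x,t)p(x',t)$ and $E\,v(x,t)v(x',t)$. Denote their positive eigenvalues and eigenfunctions by $\lambda_j,e_j$ and $\mu_k,\tilde e_k$. The fields $p(t)$ and $v(t)$ are independent, because they depend on the increments of $w$ before and after $t$ respectively. The operator $h\cdot\nabla$ is skew-symmetric. The Cauchy–Schwarz and Bessel inequalities, followed by ellipticity, give

$$\begin{aligned}E(p,h\cdot\nabla v)^2&=\sum_{j,k}\lambda_j\mu_k(e_j,h\cdot\nabla\tilde e_k)^2\\&\le\Big(\sum_j\lambda_j^2\|h\cdot\nabla e_j\|_2^2\Big)^{1/2}\Big(\sum_k\mu_k^2\|h\cdot\nabla\tilde e_k\|_2^2\Big)^{1/2}\\&\le C\|h\|_\infty^2\,\mathcal T_2(P)^{1/2}\mathcal T_2(V)^{1/2}.\end{aligned}$$

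Since $n\ge3$, the number $b=2-\kappa$ is at least $4/3$. Hence (1.4) gives

$$\int_0^T\mathcal T_2(P)\,dt\le C_1\sigma^{-2}.$$

The same bound holds for $V$. Indeed, $Y'$ preserves volume, so $v(T-t)$ is the density obtained by transporting $\psi$ with $(Y'_{T-t,T})^{-1}$. This inverse is the flow of (0.1) with drift $-g'(x,T-t)$ and Wiener process $w(T-t)-w(T)$ [17].

By the Minkowski and Hölder inequalities, the mean-square norm of (2.6) is at most

$$C\int_0^T\|h\|_\infty\mathcal T_2(P)^{1/4}\mathcal T_2(V)^{1/4}dt\le\frac C\sigma\Big(\int_0^T\|h\|_\infty^2dt\Big)^{1/2}.$$

This proves (2.3). ∎

Two endpoint questions remain open. We do not know whether the logarithm in (0.4) is needed, or whether (2.2) holds when $k=s$. The second question includes the gradient estimate for bounded densities in dimension two, where (0.4) gives every fractional order of smoothness below one.

## LITERATURE CITED

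1. N. G. Dokuchaev, "Integral estimates for ordinary differential equations and their application to nonsmooth optimal-control problems," Differential Equations, 27, No. 10 (1991).
2. F. Flandoli, M. Gubinelli, and E. Priola, Invent. Math., 180, 1–53 (2010).
3. S.-E. A. Mohammed, T. K. Nilssen, and F. N. Proske, Ann. Probab., 43, 1535–1576 (2015).
4. L. Beck, F. Flandoli, M. Gubinelli, and M. Maurelli, Electron. J. Probab., 24, Paper 136 (2019).
5. Y. Le Jan and O. Raimond, Ann. Probab., 30, 826–873 (2002).
6. S. V. Lototsky and B. L. Rozovskii, Ann. Probab., 34, 638–662 (2006).
7. M. Maurelli, C. R. Math. Acad. Sci. Paris, 349, 669–672 (2011).
8. D. Ruelle, Commun. Math. Phys., 187, 227–241 (1997).
9. H. Crimmins and Y. Nakano, "A spectral approach to quenched linear and higher-order response for partially hyperbolic dynamics," arXiv:2105.11188 (2021).
10. D. Ruelle, "Singularities of the susceptibility of an SRB measure in the presence of stable-unstable tangencies," arXiv:1002.0067 (2010).
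11. P. H. Baxendale and D. W. Stroock, Probab. Theory Related Fields, 80, 169–215 (1988).
12. D. Dolgopyat, V. Kaloshin, and L. Koralov, Ann. Probab., 32, 1–27 (2004).
13. J. Nash, Amer. J. Math., 80, 931–954 (1958).
14. J. Moser, Comm. Pure Appl. Math., 17, 101–134 (1964).
15. M. Rumin, Geom. Funct. Anal., 20, 817–844 (2010).
16. N. Datta, Y. Pautrat, and C. Rouzé, J. Math. Phys., 58, 012205 (2017).
17. H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge (1990).
18. I. Benjamini, G. Kalai, and O. Schramm, Publ. Math. IHÉS, 90, 5–43 (1999).
19. D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Berlin (2006).
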